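\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage[left=2.2cm,right=2.2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\NN}{\mathcal{N}\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}[defn]{Remark}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{asu}[defn]{Assumption}

\title[Optimal and exact detection of static arbitrage]{Optimal and exact detection of model-free static arbitrage by neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Neufeld and Sester proved that, in a market of $N$ options, a single neural network finds a static arbitrage whenever one of a prescribed magnitude $\eps$ exists. Their network may lose money on arbitrage-free quotes, and its size is not controlled. For piecewise polynomial activation functions, and under the same assumptions on the market, we remove the loss and show that the number of weights needed in the worst case has the exact order $\eps^{-(3N-1)/4}$. For piecewise affine payoffs on polyhedral prediction sets we also remove the threshold $\eps$: one network returns an arbitrage whenever any exists, and does not trade otherwise. This holds precisely when the activation has a piece of degree at least two, and it fails for ReLU with three call options. For calls on any number of stocks, $O(N^3)$ weights suffice. Finally, we show that $\eps^{-n/2}$ is the optimal size of a network solving a class of convex semi-infinite programs that is Lipschitz in $n$ parameters.
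\end{abstract}

\maketitle

\section{Introduction}

A trader who wants to profit from inconsistent option quotes has to find a suitable portfolio before the quotes move. It is therefore useful to prepare, in advance, one map that turns any list of strikes and prices into such a portfolio.

For a fixed list of quotes the problem has been studied in detail. \citet{DH} characterize the arbitrage-free prices of call options, and \citet{GG} treat bid-ask spreads. For options on several assets, \citet{BP} show that model-free price bounds are NP-hard to compute, while \citet{NPX} obtain such bounds, as well as arbitrage strategies, by cutting-plane methods.

\citet{NS} were concerned with all quotes at once. Their Theorem~2.6 provides, for $0<\delta<\eps$, a neural network which returns an arbitrage of magnitude $\delta$ whenever one of magnitude $\eps$ exists, and which pays at most $\eps-\delta$ if the market is free of arbitrage. They derive it from a result on convex semi-infinite programs (CSIP), their Theorem~4.5, whose proof combines continuous selection with universal approximation. This leaves three questions. How large must the network be? Can the payment in arbitrage-free markets be avoided? Can one network detect \emph{every} arbitrage, however small?

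In this paper we answer these questions for piecewise polynomial activation functions. Theorem~\ref{thm_size} gives a network with $O(\eps^{-(3N-1)/4})$ weights which earns the largest riskless profit up to $\eps$ and trades only if its trade is an arbitrage. It also shows that this order is necessary in the worst case, even for the weaker guarantee of \citet{NS}. Theorem~\ref{thm_exact} shows that, in piecewise affine markets, a single network with an activation such as $(t^+)^2$ detects every arbitrage. By Theorem~\ref{thm_no}, neither ReLU nor any analytic activation can achieve this. For call options all sizes become polynomial (Theorem~\ref{thm_calls}), and Theorem~\ref{thm_csip} gives the optimal size for general (CSIP).

Among related results, \citet{BKK} prove universal approximation for parametric optimization problems. \citet{KNS} obtain rates for smooth convex losses plus a fixed convex term whose proximal map serves as the activation; there, the constraints do not vary with the input. The closest quantitative result is due to \citet{Y}, who shows that ReLU networks need, and can do with, order $\eps^{-n/2}$ weights to approximate Lipschitz functions of $n$ variables. It does not apply to optimal strategies, which are discontinuous in the quotes, and for the optimal value it gives the exponent $3N/2$, more than twice ours.

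Our proofs borrow several ideas. From \citet{Y} we take the storage of increments across scales, which rests on the bit extraction of \citet{BMM}, and the use of the counting argument of \citet{GJ}. The simulation of stack machines is due to \citet{SS}; see \citet{KZH} and \citet{AHB} for recent work on networks that emulate algorithms. Shifted grids are used for uniform approximation by \citet{LSYZ}, and exact multiplication by networks appears in \citet{LTY}. The entropy exponent $(N-1)/2$ of convex bodies goes back to \citet{D} and \citet{B}, and the frames in Section~\ref{sec_proof_csip} are a version of the barycentric spanners of \citet{AK}.

Section~\ref{sec_arbitrage} describes the market and states the main results. Section~\ref{sec_calls} specializes to call options. Section~\ref{sec_convex} contains the result on (CSIP) and the tools common to all constructions. The proofs are collected in Section~\ref{sec_proofs}.

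\section{Optimal and exact detection of static arbitrage strategies}\label{sec_arbitrage}

\subsection{Setting}
We work in the market of \citet{NS}. The terminal values of $d$ stocks lie in a nonempty prediction set $\mathcal S\subseteq[0,\infty)^d$. There are $N$ options with payoffs $\Psi_j:\mathcal S\times[0,\overline K]\to[0,\infty)$, where options of the same type share their payoff function. For a vector $K$ of strikes we write $\Psi(S,K):=(\Psi_j(S,K_j))_{j\le N}$. Together with the ask prices $\pi^+$ and the bid prices $\pi^-$, the strikes form the \emph{quote}
\[
x=(K,\pi)=(K,\pi^+,\pi^-)\in\X:=[0,\overline K]^N\times[0,\overline\pi]^{2N}.
\]
A strategy consists of cash $a\ge\underline a$ and of long and short positions $h=(h^+,h^-)\in[0,\overline H]^{2N}$. Here $\overline K,\overline\pi,\overline H>0$ and $\underline a\le0$, so that not trading is allowed.\footnote{The condition $\underline a\le 0$ is implicit in \citet[Theorem~2.6(ii)]{NS}: for $\pi=0$ every strategy costs at least $\underline a$.} Its payoff and price are
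\[
\mathcal I_S(K,a,h):=a+(h^+-h^-)\cdot\Psi(S,K),\qquad f(\pi,a,h):=a+h^+\cdot\pi^+-h^-\cdot\pi^-.
\]
Let $\Gamma(K)$ be the set of strategies with $\mathcal I_S(K,a,h)\ge0$ for all $S\in\mathcal S$, and let
\[
V(x):=\inf_{(a,h)\in\Gamma(K)}f(\pi,a,h)\le0 .
\]
An \emph{arbitrage} is an element of $\Gamma(K)$ with negative price. It has \emph{magnitude} $\eps$ if its price is at most $-\eps$. Thus $x$ admits an arbitrage if and only if $V(x)<0$.

\subsection*{Neural networks}
A neural network is a map $A_l\circ\varphi\circ A_{l-1}\circ\dots\circ\varphi\circ A_0$ with affine maps $A_i$ and a continuous, non-polynomial activation $\varphi:\R\to\R$ acting componentwise. Its \emph{depth} is $l$, its \emph{width} is the largest dimension of a hidden layer, and its \emph{size} is the number of nonzero weights and biases. We call $\varphi$ a \emph{spline} if it is piecewise polynomial with finitely many pieces. Its \emph{degree} is the largest degree of a piece. The ReLU $t^+$ has degree one and $(t^+)^2$ has degree two.

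\begin{defn}
A neural network $\NN:\R^{3N}\to\R^{1+2N}$ is called
\begin{itemize}
\item[(i)] \emph{$\eps$-optimal} if $\NN(x)\in\Gamma(K)$ and $f(\pi,\NN(x))\le V(x)+\eps$ for all $x\in\X$,
\item[(ii)] \emph{safe} if, for all $x\in\X$, either $\NN(x)$ is an arbitrage or $\NN(x)=0$,
\item[(iii)] \emph{complete} if $\NN(x)$ is an arbitrage for all $x\in\X$ with $V(x)<0$.
\end{itemize}
\end{defn}

\subsection{Main results}
Our first result uses Assumption~2.3 of \citet{NS}, which reads as follows.

\begin{asu}\label{asu_market}
There are $L_\Psi,C_\Psi>0$ such that, for all $j$ and $S\in\mathcal S$, the function $\Psi_j(S,\cdot)$ is $L_\Psi$-Lipschitz and bounded by $C_\Psi$.
\end{asu}

\begin{thm}[The optimal size of an arbitrage detector]\label{thm_size}
Let $\varphi$ be a spline. There are $c,C,\eps_0>0$, depending only on $\varphi,N,\overline K,\overline\pi,\overline H,L_\Psi,C_\Psi$, such that the following holds for all $\eps\in(0,\eps_0)$.
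\begin{itemize}
\item[(i)] Every market satisfying Assumption~\ref{asu_market} has a safe and $\eps$-optimal network of width at most $C$ and size at most $C\eps^{-(3N-1)/4}$.
\item[(ii)] There is a market satisfying Assumption~\ref{asu_market} in which every network with
\begin{equation}\label{eq_weak}
f(\pi,\NN(x))<0\ \text{ whenever }V(x)\le-\eps,\qquad \NN(x)\in\Gamma(K)\ \text{ whenever }V(x)=0
\end{equation}
has size at least $c\eps^{-(3N-1)/4}$.
\end{itemize}
\end{thm}

Part (i), with accuracy $\eps-\delta$, yields the conclusion of \citet[Theorem~2.6]{NS}, with the payment $\eps-\delta$ replaced by zero. Conversely, every network as in that theorem satisfies \eqref{eq_weak}. The exponent arises as follows. At accuracy $\eps$ there are $\eps^{-N}$ strike vectors. For each of them, the convex hull of the possible payoff vectors carries $\eps^{-(N-1)/2}$ bits. A network of size $W$ can store and retrieve about $W^2$ bits.

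To remove the threshold $\eps$ we use an assumption that covers calls, puts, and basket, spread and rainbow options on a box. It implies Assumption~\ref{asu_market}. Polytopes are compact and convex.

\begin{asu}\label{asu_cpwa}
For each $j$, the set $\mathcal S\times[0,\overline K]$ is a finite union of polytopes on each of which $\Psi_j$ is affine.
\end{asu}

\begin{thm}[A single neural network can detect every static arbitrage]\label{thm_exact}
Let Assumption~\ref{asu_cpwa} hold and let $\varphi$ be a spline of degree at least two. Then there is a safe and complete network. For every $\eps>0$ it can be chosen $\eps$-optimal as well.
\end{thm}

The condition on the degree cannot be dropped.

\begin{thm}[ReLU and analytic networks must miss some arbitrage]\label{thm_no}
Let $\mathcal S=[0,1]$, $N=3$ and $\Psi_j(S,k)=(S-k)^+$. If $\varphi$ is a spline of degree one, or is real analytic, then no network is complete.
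\end{thm}

\begin{rem}[On the scope of the results]~
\begin{itemize}
\item[(i)] The results concern what networks can represent, and we make no claim about training. As in \citet{Y}, the networks of Theorem~\ref{thm_size}(i) are deep and have weights with many digits. The market in Theorem~\ref{thm_size}(ii) depends on $\eps$.
\item[(ii)] For the tanh, sigmoid, softplus and GELU activations, every ReLU network is a uniform limit on $\X$ of networks of three times its width and twice its depth \citep[Theorem~1]{ZLZ}. The strategy $a=1$, $h\equiv\overline H/2$ has a neighbourhood contained in every $\Gamma(K)$. Mixing it into our ReLU network with a small weight and then approximating gives $\eps$-optimal networks of size $O(\eps^{-(3N-1)/4})$ for these activations. We do not claim safety or the lower bound for them.
\end{itemize}
\end{rem}

\section{Static arbitrage detection in markets of call options}\label{sec_calls}

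By Theorem~\ref{thm_size}(ii), Assumption~\ref{asu_market} allows no size bound that is polynomial in $N$ and $1/\eps$. The experiments of \citet{NS}, however, use calls on individual stocks and a box as prediction set. In such markets there is no curse of dimensionality.

\begin{thm}[Detectors of polynomial size]\label{thm_calls}
Let $\mathcal S=[0,\overline S]^d$ and $\Psi_j(S,k)=(S_{i(j)}-k)^+$ with $i(j)\in\{1,\dots,d\}$. Let $\overline S,\overline K,\overline\pi,\overline H$ be positive rationals and let $\varphi$ be a spline. There are an absolute constant $p$ and a constant $C$, depending only on $\varphi$ and these four numbers, with the following properties.
\begin{itemize}
\item[(i)] For every $\eps\in(0,1)$ there is a safe and $\eps$-optimal network of size at most $C(N+\log(1/\eps))^p$.
\item[(ii)] If $\varphi$ has degree at least two, there is a safe and complete network of depth at most $C$ and size at most $CN^3$. Moreover, the network in (i) can then be chosen complete.
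\end{itemize}
\end{thm}

\section{Optimal approximation of solutions of convex semi-infinite programs by neural networks}\label{sec_convex}

\subsection{Setting}
Let $X\subseteq[0,1]^n$ be nonempty, let $Z\subset\R^m$ be nonempty, compact and convex, and let $f,g:X\times Z\to\R$. We consider
\[
\Gamma(x):=\{z\in Z\mid g(x,z)\le0\},\qquad V(x):=\inf_{z\in\Gamma(x)}f(x,z).
\]
Infinitely many constraints $\mathcal I_s\ge0$ correspond to $g=\sup_s(-\mathcal I_s)$.

\begin{asu}\label{asu_csip}
There is $L\ge1$ such that for all $x\in X$ and $z\in Z$:
\begin{itemize}
\item[(i)] $f(x,\cdot)$ and $g(x,\cdot)$ are convex and continuous, and $|f(x,z)|\le L$;
\item[(ii)] $f(\cdot,z)$ and $g(\cdot,z)$ are $L$-Lipschitz for the norm $|\cdot|_\infty$;
\item[(iii)] there is $z_x\in Z$ with $g(x,z_x)\le-1/L$.
\end{itemize}
\end{asu}

\begin{rem}[On the assumptions]
After rescaling $x$, this covers each program of \citet[Theorem~4.5]{NS} whose objective is Lipschitz in $x$, rather than merely continuous. In their notation, take $z=(a,y)$ and $Z=[\underline a,\overline a^{\operatorname{UB}}+1]\times\mathbb K_y$. By their Remark~4.4, all points with $a=\overline a^{\operatorname{UB}}$ are feasible, and the objective and the $\mathcal I_s$ increase in $a$ at a uniform rate. Hence the truncation preserves $V$, and (iii) holds. We need neither their monotone variable $a$ nor their geometric Assumption~4.3.
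\end{rem}

\begin{thm}[The optimal size of a network solving a class of (CSIP)]\label{thm_csip}
Let $\varphi$ be a spline. There are $c,C,\eps_0>0$, depending only on $\varphi,n,m,L$, such that the following holds for all $\eps\in(0,\eps_0)$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{asu_csip} there is a network of width at most $C$ and size at most $C\eps^{-n/2}$ with $\NN(x)\in\Gamma(x)$ and $f(x,\NN(x))\le V(x)+\eps$ for all $x\in X$.
\item[(ii)] For some program satisfying Assumption~\ref{asu_csip}, every network with these two properties has size at least $c\eps^{-n/2}$.
\end{itemize}
\end{thm}

\subsection{From algorithms to neural networks}
We now state the tools used in the proofs. Throughout, $\varphi$ is a spline. We put $b\odot t:=(b+t-1)^+$ if its degree is one, and $b\odot t:=bt$ otherwise. In both cases
\begin{equation}\label{eq_switch}
b\odot t=bt\qquad\text{if }b,t\in[0,1]\text{ and either }b\in\{0,1\}\text{ or }t=0.
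\end{equation}

\begin{lem}\label{lem_gates}
There is a continuous nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi>0$ on $(0,\infty)$ and $\chi=1$ on $[1,\infty)$ such that, on any compact set, the identity, $\chi$ and $\odot$ are realized exactly by networks of depth one whose width is bounded in terms of $\varphi$.
\end{lem}

A \emph{procedure} acts on finitely many registers, each holding a binary word. It is a list of instructions, fixed independently of the input, of two kinds.
\begin{itemize}
\item[(M)] Run a machine with finite control which uses the registers as stacks. The cost is its largest number of steps over all inputs of the procedure. A tape amounts to two stacks, so this includes multi-tape Turing machines up to a constant factor in time.
\item[(T)] Replace the word in a register according to an arbitrary table with $R$ entries. The cost is $R$, whatever the lengths of the words.
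\end{itemize}
The cost of the procedure is the sum of these costs. In particular, any fixed word can be loaded at cost one. The number of registers and the finite set of machines used form the \emph{hardware}, which will never depend on the accuracy.

\begin{prop}\label{prop_transfer}
Suppose that a procedure of cost $T$ maps the $nq$ binary digits of each $k\in\{0,\dots,2^q-1\}^n$ to a word $b(k)\in\{0,1\}^J$. Let $\Lambda:\R^J\to\R^m$ be affine. Then there is a network of width at most $C(n+m)$ and depth at most $C(T+nq+J)$ with
\[
\NN(x)\in\operatorname{conv}\big\{\Lambda(b(k))\ \big|\ |x-2^{-q}k|_\infty\le2^{-q}\big\}\qquad\text{for all }x\in[0,1]^n.
\]
The constant $C$ depends only on $\varphi$ and the hardware.
\end{prop}

\begin{lem}\label{lem_lookup}
Every map $\{0,1\}^p\to\{0,1\}^B$ is computed by a procedure of cost $O(\sqrt{2^pB}+B+p)$, with hardware independent of $p$, $B$ and the map.
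\end{lem}

\begin{lem}\label{lem_count}
Let $x_1,\dots,x_R\in\R^n$ and let $\ell_1,\dots,\ell_R:\R^m\to\R$ be affine. Suppose that every subset of $\{1,\dots,R\}$ equals $\{i\mid\ell_i(\NN(x_i))<0\}$ for some network of size at most $W$. Then $W\ge c\sqrt R$, where $c>0$ depends only on $\varphi,n,m$.
\end{lem}

\section{Proofs and auxiliary results}\label{sec_proofs}
We first derive the results on arbitrage from the tools above. The tools themselves are proved, independently, in Section~\ref{sec_tools}.

\subsection{Proofs of Section~\ref{sec_arbitrage}}

\subsubsection{Auxiliary results}
For the upper bound we normalize the market. With $D:=\max\{\overline\pi,C_\Psi,\overline KL_\Psi\}$, measure strikes in units of $\overline K$, option prices and payoffs in units of $D$, positions in units of $\overline H$, and cash in units of $D\overline H$. This changes $\eps$ by a constant factor. After enlarging the range of prices we may assume $\overline K=\overline\pi=\overline H=L_\Psi=C_\Psi=1$. Put
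\[
\sigma_K(\theta):=\sup_{S\in\mathcal S}\theta\cdot\Psi(S,K),\qquad A(K,h):=\max\{\underline a,\sigma_K(h^--h^+)\}.
\]
Then $(a,h)\in\Gamma(K)$ if and only if $a\ge A(K,h)$. As $|\sigma_K|\le N$ on $[-1,1]^N$, we may assume $\underline a\ge-N$. The value $V(x)$ is the minimum over $[0,1]^{2N}$ of $h\mapsto f(\pi,A(K,h),h)$, a convex function that is $2$-Lipschitz in each coordinate. For the norm $|\cdot|_\infty$, the function $A$ is $N$-Lipschitz in $K$, the price $f$ is $2N$-Lipschitz in $\pi$, and hence $V$ is $3N$-Lipschitz.

By a \emph{grid quote} we mean a point $2^{-q}k$ with $k\in\{0,\dots,2^q-1\}^{3N}$.

\begin{lem}\label{lem_margin}
Let $\eta\in[N2^{-q},1]$ be a multiple of $2^{-q}$. Suppose that a procedure of cost $T$ computes, for every grid quote $x'=(K',\pi')$, a rational strategy $(a,h)\in\Gamma(K')$, written with at most $P$ digits, such that $f(\pi',a,h)\le V(x')+\eta$. Then there is a safe and $11\eta$-optimal network of width $O(N)$ and depth $O(T+(P+Nq)^{O(1)})$. The constants depend only on $\varphi$ and the hardware, and the exponent is absolute.
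\end{lem}

\begin{proof}
Extend the procedure as follows. Round $h$ down and $a+2\eta$ up to multiples $\hat h$ and $\hat a$ of $2^{-q}$. Return $(\hat a,\hat h)$ if $f(\pi',a,h)\le-7\eta$, and return $0$ otherwise. Since $|a|\le N+1$, the result is an affine function of $O(Nq)$ binary digits.

Let $x=(K,\pi)\in\X$ satisfy $|x-x'|_\infty\le2^{-q}$. Rounding $h$ and moving the strikes each change $A$ by at most $\eta$, so $(\hat a,\hat h)\in\Gamma(K)$. The changes in cash, positions and prices raise $f$ by at most $3\eta$, $\eta$ and $2\eta$, respectively. Thus
\[
f(\pi,\hat a,\hat h)\le f(\pi',a,h)+6\eta\le V(x)+10\eta .
\]
If $(\hat a,\hat h)$ is returned, its price at $x$ is at most $-\eta$. If $0$ is returned, then $V(x')>-8\eta$, so $V(x)>-11\eta$. In both cases the result lies in the set
\[
\{z\in\Gamma(K)\mid f(\pi,z)\le V(x)+11\eta,\ \text{and }z=0\text{ or }f(\pi,z)<0\}.
\]
This set is convex, so Proposition~\ref{prop_transfer} gives the claim.
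\end{proof}

Next we describe $\sigma_K$ by few numbers that are Lipschitz in $K$, namely by values of Moreau envelopes. For a facet $\Phi$ of $[-1,1]^N$, let $Y_\Phi$ be the set of points in the affine hull of $\Phi$ whose $N-1$ free coordinates lie in $[-1,2]\cap2^{-\lceil q/2\rceil}\Z$. With $|\cdot|$ the Euclidean norm, put
\[
G_{\Phi,y}(K):=\min_{w\in\Phi}\Big(\sigma_K(w)+\tfrac12|w-y|^2\Big),\qquad y\in Y_\Phi .
\]
For fixed $N$ these are $M=O(2^{q(N-1)/2})$ functions. Each is $N$-Lipschitz for $|\cdot|_\infty$ and bounded by $6N$.

\begin{lem}\label{lem_moreau}
For all $K$, all facets $\Phi$ and all $w\in\Phi$,
\[
\sigma_K(w)-N2^{-q}\le\max_{y\in Y_\Phi}\Big(G_{\Phi,y}(K)-\tfrac12|w-y|^2\Big)\le\sigma_K(w).
\]
\end{lem}

\begin{proof}
The second inequality holds by definition. For the first, choose $p\in[0,1]^N$ in the closure of $\Psi(\mathcal S,K)$ with $\sigma_K(w)=w\cdot p$. Let $p'$ be $p$ with the coordinate that is fixed on $\Phi$ replaced by zero. For $w'\in\Phi$ we have $\sigma_K(w')\ge\sigma_K(w)+p'\cdot(w'-w)$ and $p'\cdot(w'-y)+\frac12|w'-y|^2\ge-\frac12|p'|^2$. Therefore
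\[
G_{\Phi,y}(K)-\tfrac12|w-y|^2\ge\sigma_K(w)-\tfrac12|y-w-p'|^2 .
\]
The free coordinates of $w+p'$ lie in $[-1,2]$, so some $y\in Y_\Phi$ satisfies $|y-w-p'|^2\le N2^{-q}$.
\end{proof}

\begin{lem}\label{lem_search}
Fix $\nu\ge1$. Let $F:[0,1]^\nu\to\R$ be convex and $2$-Lipschitz in each coordinate, and let $|\widetilde F-F|\le\xi\le\frac12$ at all rational points. Then nested trisection finds a point $h$ with $|\widetilde F(h)-\min F|\le3^\nu\xi$. It evaluates $\widetilde F$ at $O(\log^\nu(1/\xi))$ rational points with $O(\log(1/\xi))$ digits.
\end{lem}

\begin{proof}
Let $\nu=1$. Starting from $[0,1]$, evaluate $\widetilde F$ at the two trisection points of the current interval, name them so that $\widetilde F(t_1)\le\widetilde F(t_2)$, and discard the outer third next to $t_2$. Stop after treating an interval of length at most $\xi$, and return the point with the smallest value seen.

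Fix a minimizer $t^*$. If it is never discarded, the last evaluated points satisfy $F\le F(t^*)+2\xi$. Otherwise, at the step where it is discarded, $t_2=\lambda t_1+(1-\lambda)t^*$ with $0\le\lambda\le\frac12$. Convexity and $F(t_1)\le F(t_2)+2\xi$ then give $F(t_2)\le F(t^*)+2\xi$. In both cases the returned value lies in $[F(t^*)-\xi,F(t^*)+3\xi]$.

For $\nu>1$, apply this to the convex, $2$-Lipschitz function $t\mapsto\min F(t,\cdot)$, which the search in dimension $\nu-1$ evaluates with error at most $3^{\nu-1}\xi$.
\end{proof}

\subsubsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm_size}(i)]
We construct a procedure as in Lemma~\ref{lem_margin}, with hardware and constants depending on $N$. Let $(K',\pi')$ be a grid quote, let $G:=(G_{\Phi,y})_{\Phi,y}$, and put, componentwise,
\[
v_\ell:=\lfloor2^\ell K'\rfloor,\qquad T_\ell:=\lfloor2^\ell G(2^{-\ell}v_\ell)\rfloor\in\Z^M,\qquad \ell=0,\dots,q.
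\]
The vector $T_0$ is constant. Since $v_{\ell-1}=\lfloor v_\ell/2\rfloor$, the increment $T_\ell-2T_{\ell-1}$ is a function of the $N\ell$ digits of $v_\ell$. As $|2^{-\ell}v_\ell-2^{1-\ell}v_{\ell-1}|_\infty\le2^{-\ell}$, its entries are bounded by $N+2$, so it can be written with $O(M)$ digits. Retrieving the increments by Lemma~\ref{lem_lookup} and accumulating them yields $T_q$ at cost
\begin{equation}\label{eq_cost}
\sum_{\ell=1}^qO\big(\sqrt{2^{N\ell}M}\big)+O\big(Mq^{O(1)}\big)=O\big(2^{q(3N-1)/4}\big).
\end{equation}
Here we used $(N-1)/2<(3N-1)/4$.

Put $\xi:=(N+1)2^{-q}$. The vector $2^{-q}T_q$ approximates $G(K')$ within $2^{-q}$. Every nonzero $\theta\in[-1,1]^N$ equals $|\theta|_\infty w$ with $w$ in a facet, and $\sigma_{K'}(\theta)=|\theta|_\infty\sigma_{K'}(w)$. Load $\underline a$ with precision $2^{-q}$. By Lemma~\ref{lem_moreau}, for rational $h$ with $O(q)$ digits, one pass through $T_q$ now gives a rational $\widetilde A(h)$ with $O(q)$ digits and $|\widetilde A(h)-A(K',h)|\le\xi$, in time $O(Mq^{O(1)})$.

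Apply Lemma~\ref{lem_search} with $\nu=2N$ and $\widetilde F(h)=f(\pi',\widetilde A(h),h)$. The $O(q^{2N})$ evaluations fit into the bound \eqref{eq_cost}. For the resulting $h$ and $a:=\widetilde A(h)+\xi$ we have $(a,h)\in\Gamma(K')$ and $f(\pi',a,h)\le V(K',\pi')+\eta$, where $\eta:=(3^{2N}+1)\xi$. Take the least $q$ with $11\eta\le\eps$. Then $2^q=O(1/\eps)$, and Lemma~\ref{lem_margin} gives a network of bounded width and depth $O(\eps^{-(3N-1)/4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_size}(ii)]
We return to the original units. Let $b:=\overline K/(2N)$ and $J_j:=[(2j-2)b,(2j-1)b]$ for $j\le N$. Define
\[
\kappa:=\frac{\min\{\overline\pi,C_\Psi,bL_\Psi\}}{1+\overline K},\qquad \eta:=\frac{2\sqrt N\,\eps}{\overline H\kappa},
\]
and let $\eps_0$ be so small that $\eta\le1$. Let $\mathcal K\subset J_1\times\dots\times J_N$ be a grid of spacing $\eta$ with at least $(b/\eta)^N$ points. Let $U$ be a maximal $\sqrt\eta$-separated subset of
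\[
\big\{u\in\R^N\ \big|\ |u|=1,\ u_j\ge1/(2\sqrt N)\text{ for all }j\big\}.
\]
Comparing surface areas gives $|U|\ge c\eta^{-(N-1)/2}$. Hence $\Omega:=\mathcal K\times U$ has at least $c\eps^{-(3N-1)/2}$ elements, which we identify with distinct points of $[0,\infty)^d$.

All options get the same payoff function $\psi$. For $\omega=(k,u)\in\Omega$, set
\[
\psi(\omega,t):=\kappa\big(u_j+\overline K-|t-k_j|\big),\qquad t\in J_j,
\]
interpolate linearly between the intervals, and extend constantly to the right of $J_N$. By the choice of $\kappa$, Assumption~\ref{asu_market} holds for every nonempty $\mathcal S\subseteq\Omega$. Let $x_\omega\in\X$ be the quote with strikes $k$ and with bid and ask prices both equal to $p_\omega:=\Psi(\omega,k)=\kappa(u_j+\overline K)_j$.

If $\omega\in\mathcal S$, the price of any strategy at $x_\omega$ equals its payoff in the scenario $\omega$, so $V(x_\omega)=0$. Now let $\omega\notin\mathcal S$. For every $\omega'=(k',u')\ne\omega$,
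\[
u\cdot\big(p_\omega-\Psi(\omega',k)\big)=\kappa\Big(\tfrac12|u-u'|^2+\sum_ju_j|k_j-k_j'|\Big)\ge\frac{\kappa\eta}{2\sqrt N}=\frac{\eps}{\overline H}.
\]
So the strategy $h^+=0$, $h^-=\overline Hu$, $a=\overline H\,u\cdot p_\omega-\eps$ has nonnegative payoff on $\mathcal S$. It is admissible because $a\ge\overline H\kappa-\eps\ge0$, and its price is $-\eps$. Thus $V(x_\omega)\le-\eps$.

Consequently, the output of a network satisfying \eqref{eq_weak} has negative price at $x_\omega$ exactly when $\omega\notin\mathcal S$. Fix $\omega_0\in\Omega$ and let $\mathcal S$ range over the subsets containing $\omega_0$. If each of these markets has such a network of size at most $W$, then Lemma~\ref{lem_count} gives $W\ge c\sqrt{|\Omega|-1}$. This proves the claim for small $\eps_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_exact}]
\emph{Step 1: finitely many constraints.} Intersecting the pieces of the $N$ payoffs, we cover $\mathcal S\times[0,\overline K]^N$ by finitely many polytopes contained in it on which $\Psi$ is affine. Hence the set of all pairs $(K,\Psi(S,K))$ is a finite union of polytopes. Write one of them as $\{(K,p)\mid Qp\le b+Q'K\}$. Each vertex of its fibre over $K$ is determined by $N$ linearly independent rows of $Q$, so it equals $p(K)$ for one of finitely many affine maps $p$. The set of $K$ for which $p(K)$ belongs to the fibre is a polyhedron. We obtain finitely many affine maps $p_i$ and polyhedra $P_i$, which cover $[0,\overline K]^N$, such that $z=(a,h)$ has nonnegative payoff on $\mathcal S$ if and only if
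\[
\lambda_i(x,z):=a+(h^+-h^-)\cdot p_i(K)\ge0\qquad\text{for all $i$ with }K\in P_i .
\]
Add to the list of the $\lambda_i$ the forms $h_j^+$, $h_j^-$, $-f(\pi,z)$ and, if $\underline a=0$, the form $a$, each with $P_i=\R^N$. Every $\lambda_i$ is linear in $z$, with coefficients affine in $x$.

Call $z\in\R^{1+2N}$ \emph{strict at $x$} if $\lambda_i(x,z)>0$ for all $i$ with $K\in P_i$. Strict vectors are closed under sums and positive multiples. A strict vector is an arbitrage if its norm is at most $\overline H$ and, in case $\underline a<0$, at most $|\underline a|$. Conversely, adding the same small positive number to all coordinates of an arbitrage makes it strict.

\emph{Step 2: polynomial candidates.} For each set $B$ of $2N+1$ indices, let $L_B(x)$ be the square matrix with rows $\lambda_i(x,\cdot)$, $i\in B$. The vector
\[
z_B(x):=\det L_B(x)\,\operatorname{adj}L_B(x)\,\mathbf 1
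\]
is polynomial in $x$. Let $V(x)<0$. The polyhedron $\{z\mid\lambda_i(x,z)\ge1\text{ whenever }K\in P_i\}$ is then nonempty. It contains no line, since the forms $h_j^\pm$ and any one payoff form are linearly independent. So it has a vertex $L_B(x)^{-1}\mathbf 1$. As $z_B(x)$ is this vertex times $(\det L_B(x))^2>0$, the vector $z_B(x)$ is strict at $x$.

\emph{Step 3: the network.} Write $P_i=\{K\mid g_{il}(K)\le0\text{ for all }l\}$ with finitely many affine $g_{il}$, and put
\[
w_B(x):=\prod_i\Big(\chi\big(\lambda_i(x,z_B(x))\big)+\sum_l\chi\big(g_{il}(K)\big)\Big),\qquad \NN_0(x):=\gamma\sum_Bw_B(x)\,z_B(x).
\]
Since $\odot$ is the product, Lemma~\ref{lem_gates} shows that $\NN_0$ is a network on $\X$. We have $w_B\ge0$, and $w_B(x)>0$ exactly when $z_B(x)$ is strict at $x$. Hence, for $\gamma>0$, the vector $\NN_0(x)$ is always zero or strict, and by Step~2 it is strict if $V(x)<0$. By compactness of $\X$, a small $\gamma$ ensures the norm bound of Step~1. So $\NN_0$ is safe and complete.

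Finally, let $\NN_1$ be safe and $\eps/2$-optimal, by Theorem~\ref{thm_size}(i), and let $\tau\in(0,1)$ satisfy $\tau\sup|V|\le\eps/2$. Then $(1-\tau)\NN_1+\tau\NN_0$ is safe and complete. Its price is at most $(1-\tau)(V+\eps/2)\le V+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_no}]
Consider strikes $0<K_1<K_2<K_3<\min\{\overline K,1\}$ and put $K_4:=1$. For $\mu=(\mu_2,\mu_3,\mu_4)\in\R^3$, let $\mu_1:=1-\mu_2-\mu_3-\mu_4$ and $p_j:=\sum_{i>j}\mu_i(K_i-K_j)$ for $j\le3$. At the quote $x(K,\mu):=(K,p,p)$, every strategy $z$ satisfies
\begin{equation}\label{eq_state}
f(\pi,z)=\sum_{i=1}^4\mu_i\,\mathcal I_{K_i}(K,z).
\end{equation}
The three calls span the continuous functions on $[0,1]$ that vanish on $[0,K_1]$ and are affine between consecutive $K_i$. If $\mu_i<0$ for $i=2$ or $i=3$, a small multiple of the hat function at $K_i$ is therefore an arbitrage.

Suppose that $\NN$ is complete. The map $(K,p)\mapsto\NN(K,p,p)$ is analytic or piecewise affine, so it is analytic outside finitely many hyperplanes of $\R^6$. For $\mu=(0,0,t)$ we have $p_j=t(1-K_j)$. The seven polynomials $1$, $K_j$, $t(1-K_j)$ are linearly independent, so each hyperplane corresponds to a nonzero polynomial in $(K,t)$. We can thus choose strikes $K^*$ as above and $0<t^*<\min\{1,\overline\pi\}$ avoiding all the hyperplanes. On a small open box $O$ around $(K^*,0,0,t^*)$ we then have $x(K,\mu)\in\X$ and $\mu_1,\mu_4>0$, and the functions
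\[
v_i(K,\mu):=\mathcal I_{K_i}\big(K,\NN(x(K,\mu))\big),\qquad i=1,\dots,4,
\]
are analytic.

Where $\mu_2<0$, completeness and \eqref{eq_state} give $v_i\ge0$ and $\sum_i\mu_iv_i<0$. Letting $\mu_2\uparrow0$ shows that $v_1=v_3=v_4=0$ on $O\cap\{\mu_2=0,\ \mu_3>0\}$. By analyticity, these functions vanish on all of $O\cap\{\mu_2=0\}$. At a point with $\mu_2=0$ and $\mu_3<0$, the output of the network thus has price zero by \eqref{eq_state}, although an arbitrage exists. This is a contradiction.
\end{proof}

\subsection{Proofs of Section~\ref{sec_calls}}

\begin{proof}[Proof of Theorem~\ref{thm_calls}]
We discard stocks without options, so $d\le N$. The scenario $S=0$ forces $a\ge0$, so we may take $\underline a=0$.

(i) The payoff is a sum of piecewise affine functions of the individual stocks. Hence $(a,h)\in\Gamma(K)$ if and only if $a=\sum_ia_i$ for numbers $a_i$ with
\[
a_i+\sum_{j:\,i(j)=i}(h_j^+-h_j^-)(t-K_j)^+\ge0\qquad\text{for all }t\in\{0,\overline S\}\cup\{\min\{K_l,\overline S\}\mid l\le N\}.
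\]
At a grid quote of the normalized market, $V$ is therefore the value of a rational linear program whose length is polynomial in $N$ and $q$. One fixed machine solves all such programs exactly in polynomial time \citep{Kh}. Apply Lemma~\ref{lem_margin} with $\eta=N2^{-q}$ and $q=O(1+\log(N/\eps))$.

(ii) We first check that, if an arbitrage exists, then there is one using at most three options on one stock. This is a version of the classical butterfly conditions, compare \citet{DH}. Fix a stock and add a worthless option with $K_0=\overline S$ and $\pi_0^+=0$. For $k\ge0$ let
\[
U(k):=\min_\lambda\Big(\sum_j\lambda_j\pi_j^++\Big(\sum_j\lambda_jK_j-k\Big)^+\Big),
\]
where $\lambda$ ranges over the probability vectors on the options of this stock and the index $0$. Fixing $\sum_j\lambda_jK_j$ leaves a linear program with two equality constraints, so some minimizer has at most two nonzero entries.

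Suppose that $U(K_l)<\pi_l^-$ for an option $l$ on this stock, and take such a minimizer for $k=K_l$. Sell option $l$, buy $\lambda_j$ units of each option $j\ne0$, and hold $(\sum_j\lambda_jK_j-K_l)^+$ in cash. The payoff is nonnegative by sublinearity of $t^+$, and the price is $U(K_l)-\pi_l^-<0$. After scaling by $\overline H$, this is an arbitrage of the required kind.

Otherwise $\pi_l^-\le U(K_l)\le\pi_l^+$ for all options on the stock. The function $U$ is convex, nonincreasing, $1$-Lipschitz and zero on $[\overline S,\infty)$. So minus its right derivative is the survival function of a law $\mu$ on $[0,\overline S]$, and $U(k)=\int(t-k)^+\mu(dt)$. If this case occurs for every stock, each strategy costs at least its expected payoff under the product of these laws, and there is no arbitrage.

Now take the safe and complete networks of Theorem~\ref{thm_exact} for one, two and three calls on a single stock. Apply them in parallel to all nonempty sets of at most three options on a common stock, and average the resulting strategies. There are at most $N^3$ such sets. The average is safe and complete, and has bounded depth and size $O(N^3)$. Mixing it with the network from (i), as at the end of the proof of Theorem~\ref{thm_exact}, gives the last assertion.
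\end{proof}

\subsection{Proofs of Section~\ref{sec_convex}}

\subsubsection{Auxiliary results}\label{sec_tools}

\begin{proof}[Proof of Lemma~\ref{lem_gates}]
Let $r\ge1$ be the degree of $\varphi$, and let $t$ range over a bounded interval. In the interior of a piece of degree $r$, choose $t_1$ with $\varphi^{(j)}(t_1)\ne0$ for $j=0,\dots,r$. For small $\alpha$,
\[
\varphi(t_1+\alpha t)=\sum_{j=0}^r\varphi^{(j)}(t_1)\alpha^jt^j/j! .
\]
Taking $r+1$ distinct values of $\alpha$ and inverting a Vandermonde matrix, we realize every polynomial of degree at most $r$ with $r+1$ neurons.

Next, let $t_0$ be a point at which the left piece $P$ differs from the right piece. For small $\alpha>0$,
\[
\varphi(t_0+\alpha t)-P(t_0+\alpha t)=\sum_{j=1}^rc_j\alpha^j(t^+)^j
\]
with some $c_k\ne0$. The same argument realizes $(t^+)^k$ with $2r+1$ neurons. Let
\[
\chi(t):=\frac1{k!}\sum_{i=0}^k(-1)^i\binom ki\big((kt-i)^+\big)^k .
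\]
This is the distribution function of the mean of $k$ independent uniform variables on $[0,1]$, so it has the stated properties. If $r=1$, then $k=1$ and $\odot$ is realized. If $r\ge2$, use $4bt=(b+t)^2-(b-t)^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_transfer}]
We build a layered circuit whose gates apply the identity, $\chi$ or $\odot$ to affine functions of the preceding layer. All values are continuous in $x\in[0,1]^n$, hence bounded. Lemma~\ref{lem_gates} therefore turns the circuit into a network of the same depth and proportional width.

\emph{Step 1: instructions.} Following \citet{SS}, encode a word $b_1\dots b_p$, with $b_1$ on top, by $u=\sum_i(2b_i+1)4^{-i}\in[0,1)$. Then $\chi(4u)$ indicates whether the word is nonempty, and $\chi(4u-2)$ indicates whether its top digit is $1$. Popping gives $4u-2\chi(4u-2)-\chi(4u)$, and pushing $b$ gives $(u+2b+1)/4$. Encode the state of a machine by indicators, and let halting states be absorbing. The conjunction of indicators $e_1,\dots,e_l$ is $\chi(\sum_ie_i-l+1)$. By \eqref{eq_switch}, the new state and codes are sums of terms $e\odot t$, where $e$ indicates a combination of state and top symbols and $t\in[0,1]$ is the corresponding new value. So one step takes a bounded number of layers of bounded width.

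A table that maps the codes $u_1<\dots<u_R$ to $u_1',\dots,u_R'$ is computed by
\[
u\mapsto u_1'+\sum_{i=2}^R(u_i'-u_{i-1}')\,\chi\Big(\frac{u-u_{i-1}}{u_i-u_{i-1}}\Big),
\]
adding one term per layer. Hence the procedure is simulated with bounded width and depth $O(T)$.

\emph{Step 2: digits.} Put $\tau:=2^{-q}/(4(n+1))$. For each shift $\nu\in\{0,\dots,n\}$ and each coordinate $i$, let $y:=x_i+4\nu\tau$ and compute successively
\[
t_j:=y-\sum_{l<j}2^{-l}e_l-2^{-j},\qquad e_j:=\chi(t_j/\tau),\qquad j=1,\dots,q.
\]
For each $\nu$, accumulate the code of these $nq$ digits, which is affine in them, as well as
\[
\beta_\nu:=\sum_{i,j}\big(\chi(t_j/\tau+1)-\chi(t_j/\tau-1)\big).
\]
Each summand is nonnegative, equals $1$ if $t_j\in[0,\tau]$, and vanishes if $|t_j|\ge2\tau$.

If $\beta_\nu<1$, no $t_j$ lies in $[0,\tau]$. The $e_j$ are then exactly the binary digits of $k_i^\nu:=\min\{\lfloor2^qy\rfloor,2^q-1\}$, and $|x-2^{-q}k^\nu|_\infty\le2^{-q}$. Moreover, for each $i$ at most one shift puts $y$ at distance less than $2\tau$ from $2^{-q}\Z$. So some shift does this for no $i$. For that shift, induction on $j$ gives $|t_j|\ge2\tau$ throughout, and hence $\beta_\nu=0$.

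\emph{Step 3: averaging.} Let $\gamma_\nu:=1-\chi(\beta_\nu)$ and
\[
\lambda_\nu:=\chi(\gamma_0+\dots+\gamma_\nu)-\chi(\gamma_0+\dots+\gamma_{\nu-1})\ge0 .
\]
Since some $\gamma_\nu$ equals $1$, the $\lambda_\nu$ sum to $1$. Also, $\lambda_\nu>0$ implies $\beta_\nu<1$.

Run the circuit of Step~1 for all shifts in parallel, and pop the $J$ output digits $b_j^\nu$ one after another. They are values of $\chi$, so they always lie in $[0,1]$. If $\lambda_\nu>0$, they are the digits of $b(k^\nu)$. By \eqref{eq_switch},
\[
\NN(x):=\Lambda\Big(\Big(\sum_\nu b_j^\nu\odot\lambda_\nu\Big)_{j\le J}\Big)=\sum_{\nu:\,\lambda_\nu>0}\lambda_\nu\Lambda(b(k^\nu)).
\]
This expression is accumulated digit by digit in $m$ variables. Apart from these, the circuit carries $x$ and boundedly many variables for each shift, which gives the stated width and depth.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_lookup}]
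Choose $t\in\{0,\dots,p\}$ such that $2^t$ is within a factor $2$ of $\max\{1,\sqrt{2^p/B}\}$. Split the input after $p-t$ digits, at cost $O(p)$. A table maps the first part to the concatenation, in lexicographic order, of the $2^t$ values belonging to its continuations. This costs $2^{p-t}=O(\sqrt{2^pB})$. A machine then reads the remaining $t$ digits and, for each of them, discards the appropriate half of the word. Halving takes linear time, so the total time is $O(2^tB)=O(\sqrt{2^pB}+B)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_count}]
We use Warren's bound, in the form given by \citet{GJ}: $P\ge W$ real polynomials of degree at most $D$ in $W$ variables have at most $(8eDP/W)^W$ sign vectors in $\{-1,0,1\}^P$.

Clearly $W\ge1$. After deleting hidden neurons without a nonzero outgoing weight, at most $W$ remain, and we number them layer by layer. The positions of the nonzero parameters can be chosen in at most $(W+n+m+1)^{2W}\le2^{CW^2}$ ways. Fix one choice.

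For each $i$ and each of the at most $2^{CW}$ assignments of a piece of $\varphi$ to every neuron, the pre-activations at $x_i$ and the value of $\ell_i$ at the output are polynomials in the parameters, of degree at most $2^{CW}$. Collect these values of $\ell_i$ and all differences between a pre-activation and a breakpoint of $\varphi$. The signs of these at most $R2^{CW}$ polynomials determine, neuron by neuron, the pieces actually used, and hence the set $\{i\mid\ell_i(\NN(x_i))<0\}$. It follows that $2^R\le R^W2^{CW^2}$, with a larger $C$. As $\log_2R\le2\sqrt R$, we get $R\le2W\sqrt R+CW^2$, which implies the claim.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm_csip}}\label{sec_proof_csip}
Storing an approximate optimizer at each grid point would cost an additional logarithmic factor. We avoid it by following the sets of approximate optimizers across scales, in coordinates adapted to their shape.

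\begin{proof}[Proof of Theorem~\ref{thm_csip}]
(i) \emph{Step 1: removing the constraint.} Let $\eta:=\eps/(2L^2+1)\le1/L$ and
\[
F(x,z):=f(x,z)+(2L^2+2)\big(g(x,z)+\eta\big)^+ .
\]
Mixing an optimizer with $z_x$, with weight $L\eta$ on $z_x$, gives a point with $g\le-\eta$. Hence $\min F(x,\cdot)\le V(x)+2L^2\eta$. If $\gamma:=g(x,z)>0$, mixing $z$ with $z_x$, with weight $\gamma/(\gamma+1/L)\le L\gamma$ on $z_x$, gives a feasible point. Hence $f(x,z)\ge V(x)-2L^2\gamma$, and $F(x,z)>V(x)+(2L^2+2)\eta$. So every $z$ with $F(x,z)\le\min F(x,\cdot)+\eta$ is feasible and satisfies $f(x,z)\le V(x)+\eps$.

Put $L':=2L(2L^2+3)$ and $E(x,z):=(F(x,z)-\min F(x,\cdot))/L'$. This function is $1$-Lipschitz in $x$, and it is convex and continuous in $z$ with minimum zero. It suffices to achieve $\NN(x)\in Z$ and $E(x,\NN(x))\le\eta/L'$. Let $q$ be minimal with $10\cdot2^{-q}\le\eta/L'$. The case of a one-point set $Z$ is trivial, so by passing to the affine hull we may assume that $Z$ has interior points.

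\emph{Step 2: nested sets.} A \emph{node of level} $\ell\in\{0,\dots,q\}$ is an element $v\in\{0,\dots,2^\ell-1\}^n$, where nodes of different levels are regarded as distinct. Call $v$ \emph{occupied} if some $x_v\in X$ satisfies $|x_v-2^{-\ell}v|_\infty\le2^{-\ell}$. In that case fix $x_v$ and put
\[
Z_v:=\{z\in Z\mid E(x_v,z)\le8\cdot2^{-\ell}\},
\]
a compact convex set with interior points. The root, of level $0$, is occupied. If $v$ is occupied and $\ell\ge1$, then so is its parent $u=\lfloor v/2\rfloor$, and $|x_v-x_u|_\infty\le4\cdot2^{-\ell}$. Let $z^*$ minimize $E(x_u,\cdot)$. By convexity, $E(x_u,\cdot)\le4\cdot2^{-\ell}$ on $\frac34z^*+\frac14Z_u$. The Lipschitz property now gives
\begin{equation}\label{eq_nested}
\tfrac34z^*+\tfrac14Z_u\subseteq Z_v\subseteq Z_u .
\end{equation}

\emph{Step 3: frames.} Let $\Delta:=\operatorname{conv}\{0,e_1,\dots,e_m\}$. Call an affine bijection $\Theta$ a \emph{frame} of a convex body $Y$ if $\Theta(\Delta)\subseteq Y$ and $\Theta(\Delta)$ has at least half the volume of every simplex in $Y$. Replacing $e_i$ by a point $y$ multiplies the volume of $\Delta$ by $|y_i|$, so $\Theta^{-1}(Y)\subseteq[-2,2]^m$ for every frame.

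Choose a frame $\Theta_{\mathrm{root}}$ of $Z_{\mathrm{root}}$. Suppose that $\Theta_u$ is a frame of $Z_u$ and that $v$ is an occupied child of $u$. By \eqref{eq_nested}, the body $Y:=\Theta_u^{-1}(Z_v)$ lies in $[-2,2]^m$ and contains a translate of $\Delta/4$. It thus contains a ball, with centre $y^\circ$ say, whose radius $\rho$ depends only on $m$. Let $y^0,\dots,y^m$ span a simplex of maximal volume in $Y$, and define $\tau\in(0,1)$ by $(1-\tau)^m=\frac34$. The balls of radius $\tau\rho$ around the points $(1-\tau)y^i+\tau y^\circ$ lie in $Y$, and these points span $\frac34$ of the maximal volume.

The maximal volume is at least $4^{-m}/m!$, and volume is a Lipschitz function of the vertices on $[-2,2]^m$. So we can round these points to $2^{-p}\Z^m$, with $p$ depending only on $m$, and obtain a frame $\Xi_v$ of $Y$ that is described by boundedly many binary digits. Then $\Theta_v:=\Theta_u\circ\Xi_v$ is a frame of $Z_v$. For unoccupied nodes let $\Xi_v$ be the identity.

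\emph{Step 4: the network.} Given a node $k$ of level $q$, let $v_\ell:=\lfloor2^{\ell-q}k\rfloor$. A procedure retrieves $\Xi_{v_1},\dots,\Xi_{v_q}$ by Lemma~\ref{lem_lookup} and computes the $O(q)$ binary digits of $y(k):=\Xi_{v_1}\circ\dots\circ\Xi_{v_q}(0)$ exactly. Its cost is
\[
\sum_{\ell=1}^qO(2^{n\ell/2})+O(q^{O(1)})=O(\eps^{-n/2}).
\]
If $x\in X$ and $|x-2^{-q}k|_\infty\le2^{-q}$, then $k$ is occupied, and $z(k):=\Theta_{\mathrm{root}}(y(k))=\Theta_k(0)$ lies in $Z_k$. As $|x-x_k|_\infty\le2\cdot2^{-q}$, we get $E(x,z(k))\le10\cdot2^{-q}\le\eta/L'$. This inequality is preserved under convex combinations, and $z(k)$ is affine in the digits of $y(k)$. Proposition~\ref{prop_transfer} completes the proof of (i).

(ii) Let $X=[0,1]^n$ and $Z=[0,1]^m$, and let $\eps\le\frac14$. Take a grid $x_1,\dots,x_R\in X$ of spacing $4\eps$ with $R\ge(4\eps)^{-n}$. For $I\subseteq\{1,\dots,R\}$ put $\psi(x):=\max_{i\notin I}(4\eps-|x-x_i|_\infty)^+$, with $\max\emptyset:=0$. The functions $f(x,z):=z_1$ and $g(x,z):=\psi(x)-2z_1$ satisfy Assumption~\ref{asu_csip}, and $V=\psi/2$. For a network with the properties in (i), the first output at $x_i$ is at most $\eps$ if $i\in I$, and at least $2\eps$ otherwise. Lemma~\ref{lem_count} with $\ell_i(z)=z_1-2\eps$ shows that some $I$ requires size at least $c\eps^{-n/2}$.
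\end{proof}

\end{document}
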